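# DIRECTION-SET UPDATES AND THE COST OF CONVEX MINIMIZATION UNDER RELATIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direction-set updates are studied for a large number $n$ of variables when each measurement carries an independent log-normal relative error with parameter $0<\sigma\le1$. On quadratics, the least-change weak quasi-Newton update along random directions is shown to have a sharp threshold at $n\sigma^2\approx2$, above which the directions collapse. A damped update is then described which needs only the order of three noisy function values and $\mathcal O(n^2)$ arithmetic operations. When the errors are relative to $f-\min f$, it reaches accuracy $\varepsilon$ with high probability in $\mathcal O(n^3\log n\,\log(1/\varepsilon))$ evaluations on every suitably normalized convex function, smooth or not. Conversely, every method needs $\Omega(\sigma^2n^3\log(1/\varepsilon))$ evaluations. Both bounds hold for $\exp(-e^n)\le\varepsilon\le n^{-6}$. For fixed $\sigma$ they determine the evaluation complexity in this range to within a factor $\mathcal O(\log n)$.

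**Key words.** Direction-set updates, weak quasi-Newton condition, derivative-free optimization, multiplicative noise, nonsmooth convex functions, oracle complexity.

**AMS subject classifications.** 65K05, 68Q25, 90C25, 90C53, 90C56.

## 1. Introduction.

Many derivative-free methods keep their knowledge of the objective in an invertible matrix $S$ whose columns serve as search directions. Coope and Hutchinson [3] showed how to impose interpolation conditions on $B=(SS^T)^{-1}$ by updating $S$ in $\mathcal O(n^2)$ operations. Their basic formula, which enforces the weak quasi-Newton condition (see also [4]) along $p=Sh$, has the form

$$S^+=S+\beta ph^T.\tag{1.1}$$

They left open whether such updates lead to more efficient or more robust algorithms. In this paper it is shown that, for convex functions evaluated with random relative errors of a fixed size, a method built on (1.1) is almost optimal among all methods.

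An evaluation at $x$ is assumed to return

$$F(x)=f^*+(f(x)-f^*)\,e^{\sigma\xi},\qquad 0<\sigma\le1,\tag{1.2}$$

where $f^*=\min f$ and $\xi$ is a fresh standard normal variable. This is the Gaussian noise model of the benchmark collection [8]. Let $\mathcal C_n$ consist of the convex functions $f:\mathbf R^n\to\mathbf R$ that have a minimizer $x^*$ with $\|x^*\|\le1$ and satisfy $f-f^*\le1$ on the unit ball about $x^*$. No smoothness or growth condition is imposed. Let $N(n,\sigma,\varepsilon)$ be the least number of evaluations with which a randomized method can find, for each $f\in\mathcal C_n$, a point $\hat x$ satisfying $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$. The main result is that

$$c\,\sigma^2n^3\log\frac1\varepsilon\ \le\ N(n,\sigma,\varepsilon)\ \le\ C\,n^3\log n\,\log\frac1\varepsilon\tag{1.3}$$

for $n\ge n_0$ and $\exp(-e^n)\le\varepsilon\le n^{-6}$. Here and below $c$, $C$ and $n_0$ are positive absolute constants, and $c,C$ may change from line to line. The method that attains the upper bound only compares observed values, and knows neither $f^*$ nor $\sigma$.

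With exact values, $\mathcal O(n^2\log n\log(1/\varepsilon))$ evaluations suffice for convex minimization [16], and nearly quadratic lower bounds have recently been found [11], [19]. Thus (1.3) says that a fixed relative error costs essentially a factor $n$, while the logarithmic dependence on $\varepsilon$ survives. With additive noise the dependence on $1/\varepsilon$ is polynomial, and the power of $n$ at high accuracy is only known to lie between $5/2$ and $2+1/\sqrt2$; see [17], [15]. Noise that diminishes near the optimum is named as a further problem in [15]. Earlier analyses of such noise concern spherical functions [10], smooth functions [2], or functions satisfying a growth condition [18]. We know of no published bound linear in $\log(1/\varepsilon)$ for general convex functions under (1.2), and of no published cubic lower bound.

Several ingredients come from other work. The learning of a metric from exact curvatures along random directions is analysed in [14] and [6]. The iteration of Section 3 uses the exponential parametrization of [7] and, as in [9], shortens unsuccessful directions. Following a minimizer in the changing metric is the approach of the ellipsoid method and of the bandit Newton methods [12], [5]. Gaussian averages were combined with ellipsoids in [13]. The lower bound adapts the hidden linear map and the posterior Fisher matrix of Rajaraman and Han [17]. The new steps are a drift inequality valid for all convex functions and a determinant bound obtained from Hardy's inequality.

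Section 2 explains why the undamped update cannot be used. Sections 3 and 4 establish the upper bound in (1.3), and Section 5 the lower bound. Throughout, $n\ge n_0$, and a superscript '+' marks an updated quantity.

## 2. The weak quasi-Newton condition with noisy curvature.

Consider first a quadratic with positive definite Hessian $G$. At each iteration let $h$ be a fresh uniformly distributed unit vector, let $p=Sh$, and suppose that the curvature is measured as

$$d=(p^TGp)\,e^{\sigma\xi}.$$

This is the limiting distribution of $2[F(x+tp)-F(x)]/t^2$ for long steps. The least-change solution of $p^TB^+p=d$ given in [3] is

$$S^+=S\,[I+(d^{-1/2}-1)hh^T].\tag{2.1}$$

The columns of $S$ are conjugate and correctly scaled when $A=S^TGS$ is the identity. Put $P=\operatorname{tr}A$ and $H=n/\operatorname{tr}A^{-1}$, so that $P/n$ and $H$ are the arithmetic and harmonic means of the eigenvalues of $A$. Write $\langle\cdot\rangle_k$ for an average over the first $k$ iterations.

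**Theorem 2.1.** *Let $0<\sigma\le1$ and $\omega=n(e^{\sigma^2}-1)$. For any invertible $S_0$, almost surely $\langle P/n\rangle_k\to e^{\sigma^2/2}$ and*

$$\liminf_{k\to\infty}\,\langle H\rangle_k\ge e^{-\sigma^2/2}\Big(1-\frac\omega2\Big),\qquad \limsup_{k\to\infty}\frac{\log H_k}{k}\le-\frac{\omega-2-C\sigma}{n(n+2)}.$$

*In particular, $H_k$ has a positive lower time average if $\omega<2$, and tends to zero exponentially if $\omega>2+C\sigma$.*

*Proof.* Put $s=e^{\sigma^2/2}$, $a=h^TAh$, $b=h^TA^{-1}h/\operatorname{tr}A^{-1}$ and $z=(d-1)b$. Equation (2.1) gives

$$P^+=P-a+e^{-\sigma\xi},\qquad \det A^+=\frac{\det A}{d},\qquad \frac{H}{H^+}=1+z.\tag{2.2}$$

Conditionally on $A$,

$$\mathbb Ea=\frac Pn,\qquad\mathbb Eb=\frac1n,\qquad\mathbb E\,ab=\frac{P+2H}{n(n+2)}.\tag{2.3}$$

Since $(P-a)^q\le P^q(1-a/P)$ for integers $q\ge1$, we also have

$$\mathbb E(P^+)^q\le(1-1/n)P^q+C_q(1+P)^{q-1}.\tag{2.4}$$

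Hence every moment of $P_k$ is bounded in $k$, and $P_k^q/k\to0$ almost surely.

Both $a/P$ and $b$ are convex combinations of the squared coordinates of $h$ in an orthonormal basis. By Jensen's inequality, the conditional moments of $na/P$, $nb$ and $1/(1-b)$ of any fixed order are bounded independently of $A$ and of large $n$. The strong law for martingale differences with bounded second moments therefore allows the polynomials in these quantities, $P$ and $e^{\pm\sigma\xi}$ that occur below to be replaced by their conditional means inside $\langle\cdot\rangle_k$, with error $o(1)$.

Summing the increments of $P$, $P^2$ and $P^3$ now gives

$$\langle P/n\rangle_k\to s,\qquad\langle d\rangle_k\to s^2,\qquad\limsup\langle(P/n)^3\rangle_k\le C.$$

As $\det A_k\le(P_k/n)^n$, (2.2) also gives $\liminf\langle\log d\rangle_k\ge0$. Thus the nonnegative function $\psi(d)=d-1-\log d$ satisfies $\limsup\langle\psi(d)\rangle_k\le s^2-1\le2\sigma^2$. The elementary inequalities $\psi(1+z)\le z^2/(1+z)$ and $(d-1)^2\le2(1+d)\psi(d)$ imply

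$$0\le\psi(1+z)\le\sqrt{\psi(d)}\ \frac{\sqrt{2(1+d)^3}\;b^2}{1-b}.$$

By the Cauchy–Schwarz inequality, $\limsup\langle\psi(1+z)\rangle_k\le C\sigma/n^2$. Averaging $\log(H/H^+)=z-\psi(1+z)$ and using (2.3), we obtain

$$-\frac{n(n+2)}k\log H_k=\omega-2+2s\langle H\rangle_k-e_k+o(1),$$

where $e_k\ge0$ and $\limsup e_k\le C\sigma$. The left side has nonnegative lower limit because $H_k\le P_k/n$, and this proves the first inequality. The second follows from $\langle H\rangle_k\ge0$. □

For large $n$ the transition is therefore at $n\sigma^2=2$. Any fixed relative error makes the direction set degenerate once there are enough variables, even though $f$ is quadratic.

## 3. Comparisons and a damped update.

Two changes are now made. The correction is damped, and the determinant of $S$ follows a prescribed schedule. Define

$$\gamma=10^{-8},\qquad c_0=2^{-16}\gamma,\qquad L=2\sqrt{\log(n/\gamma^2)},\qquad R=\frac{4nL}\gamma,$$

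$$\rho=\frac n{R^2},\qquad\eta=\frac{c_1}n,\qquad\delta=\frac{c_0\eta}{8R^2},$$

where the absolute constant $c_1\le1$ is fixed in Section 4.

Start from $x_0=0$ and $S_0=I$. At each iteration draw independent standard normal vectors $h,h'$, put $p=Sh$, and observe

$$F_0=F(x),\qquad F_1=F(x+p),\qquad F_2=F(x+Sh').$$

Let $\chi=1$ if $F_1>\max(F_0,F_2)$, and $\chi=0$ otherwise. The update is

$$x^+=x-\eta\chi p,\qquad S^+=Se^{-M},\qquad M=\delta I+\eta\rho\chi\Big(hh^T-\frac{h^Th}nI\Big).\tag{3.1}$$

Equivalently,

$$S^+=e^{\eta\rho\chi h^Th/n-\delta}\,(S+\beta ph^T),\qquad\beta=\frac{e^{-\eta\rho\chi h^Th}-1}{h^Th}.$$

This is (1.1) followed by a scalar rescaling, so it takes $\mathcal O(n^2)$ operations. Notice that $\det S^+=e^{-n\delta}\det S$ whatever is observed.

A fixed point $x^\circ$ has coordinates $y=S^{-1}(x^\circ-x)$ in the current direction set, and these change according to

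$$y^+=e^M(y+\eta\chi h).\tag{3.2}$$

To first order, $\|y\|^2$ increases by $2\eta\chi\,h^TW+2\delta\|y\|^2$, where

$$W(h)=(1+\rho\,y^Th)\,y-\mu h,\qquad\mu=\|y\|^2/R^2.\tag{3.3}$$

The next lemma shows that a point much better than $x$ is drawn inwards when it lies just outside the ellipsoid $\|y\|\le R$. Since the method is unaffected by adding a constant to $f$, we take $f^*=0$ from now on.

**Lemma 3.1.** *Let $f$ be convex and $0<\sigma\le1$. If*

$$f(x)>0,\qquad f(x^\circ)\le\gamma f(x),\qquad1+\gamma\le\mu\le1+3\gamma,\tag{3.4}$$

*then $\mathbb E[\chi\,h^TW(h)]\le-c_0$.*

*Proof.* Scale $f$ so that $f(x)=1$, and put $g(h)=f(x+Sh)$. Let $\xi_0,\xi_1,\xi_2$ be the noise variables of $F_0,F_1,F_2$. The threshold $T=\max(F_0,F_2)$ is independent of $h$ and $\xi_1$. Given $T$ and $h$, the mean of $\chi$ is

$$u(h)=\Psi(g(h)),\qquad\Psi(s)=\Phi\big(\sigma^{-1}\log(s/T)\big),\qquad\Psi(0)=0,$$

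where $\Phi$ is the normal distribution function.

Two properties of $\Psi$ are needed. First, the bound $1-\Phi(|z|)\le2\Phi'(z)$ gives

$$s\Psi'(s)\ge\tfrac12\Psi(s)(1-\Psi(s)).\tag{3.5}$$

Second, let $s=e^{-\ell}\le10\gamma$, so that $\ell\ge16$. Since $T\ge e^{\sigma\xi_0}$, the event $T\le\sqrt s$ has probability at most $e^{-\ell^2/(8\sigma^2)}$. Outside this event $\log(T/s)>\ell/2$. Averaging over $T$ therefore gives

$$\mathbb E\Psi'(s)\le\sigma^{-1}e^{\ell-\ell^2/(8\sigma^2)}\le e^{\ell-\ell^2/8}\le s.\tag{3.6}$$

*Integration by parts.* The function $u$ is locally Lipschitz, lies in $[0,1]$, and has convex sublevel sets. By the coarea formula, the integral of $\|\nabla u\|$ over a ball is at most the area of its boundary. This justifies the Gaussian integrations by parts that follow. As $\operatorname{div}W=\rho\|y\|^2-\mu n=0$,

$$\mathbb E[\chi\,h^TW]=\mathbb E[\nabla u^TW].$$

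Let $t=y^Th/\|y\|$, let $\bar t$ be the nearest point to $t$ in $[-L,L]$, and put

$$\lambda=\frac{1+\rho\|y\|\bar t}\mu,\qquad\Gamma=\nabla u^T(h-\lambda y).$$

Then $W=-\mu(h-\lambda y)+\rho\|y\|(t-\bar t)y$. After another integration by parts, the contribution of the last term is

$$\mu n\,\mathbb E\big[u\,\big(t(t-\bar t)-1_{|t|>L}\big)\big]\le2n\,\mathbb E[t^21_{|t|>L}]\le2\sqrt6\,ne^{-L^2/4}\le5\gamma^2.$$

Consequently

$$\mathbb E[\chi\,h^TW]\le-\mu\,\mathbb E\Gamma+5\gamma^2.\tag{3.7}$$

Also $\rho\|y\|L\le\gamma/2$, so (3.4) implies $1-4\gamma\le\lambda\le1-\gamma/4$.

*A bound from function values.* Convexity gives $g(\lambda y)\le(1-\lambda)+\gamma\le5\gamma$. Hence, almost everywhere,

$$\Gamma\ge\Psi'(g)(g-5\gamma)\ge\tfrac14u(1-u)-Z,\qquad Z=5\gamma\,\Psi'(g)1_{g\le10\gamma},\tag{3.8}$$

where (3.5) has been used. By (3.6), $\mathbb EZ\le50\gamma^2$.

*A bound from level sets.* Choose $q$ so that $\Pr(g(h)\le q)\ge3/4$ and $\Pr(g(h)\ge q)\ge1/4$. The convex set $\{g\le q\}$ contains the ball of radius $1/2$ about the origin, since otherwise it would lie in a half-space of measure at most $\Phi(1/2)<3/4$. Thus $q\ge1$, and the set also contains $y$. It therefore contains the ball of radius $\gamma/8$ about $\lambda y$.

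If $g(h)>q$, then $\nabla g(h)^T(h-w)\ge0$ for every $w$ in that ball, so $\Gamma\ge(\gamma/8)\|\nabla u\|$. Together with (3.8) this gives

$$\Gamma+Z\ge\tfrac18u(1-u)+\tfrac\gamma{16}\|\nabla u\|\,1_{g>q}\ge0.\tag{3.9}$$

*Combining the bounds.* The Gaussian isoperimetric inequality, in Cheeger's form, states that $\mathbb E\zeta\le\sqrt{\pi/2}\;\mathbb E\|\nabla\zeta\|$ for any locally Lipschitz $\zeta\ge0$ that vanishes on a set of measure at least $1/2$. When $T\ge q$, the function $\zeta=(u-\frac12)_+$ vanishes on $\{g\le q\}$. For such $T$, (3.9) yields

$$\mathbb E[\Gamma+Z\mid T]\ge\tfrac\gamma{32}\,\mathbb E\big[u(1-u)+(u-\tfrac12)_+\mid T\big]\ge\tfrac\gamma{64}\,\mathbb E[u\mid T].$$

It follows that

$$\mathbb E\Gamma\ge\tfrac\gamma{64}\Pr(\chi=1,\ T\ge q)-50\gamma^2.$$

The last event occurs whenever $g(h)\ge g(h')\ge q$ and $\xi_1>\xi_2>0>\xi_0$. These two conditions are independent and have probabilities at least $1/32$ and $1/16$. Hence $\mathbb E\Gamma\ge2^{-15}\gamma-50\gamma^2>0$. Since $\mu\ge1$, the right side of (3.7) is at most $-2^{-15}\gamma+55\gamma^2\le-c_0$. □

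The two terms in (3.9) cover complementary situations. If the sampled values are of similar size, the comparison is uncertain and its probability responds to the slope towards $x^\circ$. If they differ greatly, the comparison detects the boundary of a level set, and isoperimetry supplies the drift. This is why no condition number appears.

## 4. Convergence for convex functions.

The ellipsoid $\{x+Sy:\|y\|\le2R\}$ loses volume at a fixed rate. It is now shown that, with high probability, it retains any given near-minimizer until a good iterate has been found.

**Theorem 4.1.** *Let $f\in\mathcal C_n$, $0<\sigma\le1$ and $\exp(-e^n)\le\varepsilon\le1/n$. With a sufficiently small absolute constant $c_1$, perform*

$$K=\Big\lceil\delta^{-1}\log\frac{4R}{\gamma\varepsilon^2}\Big\rceil\le Cn^3\log n\,\log\frac1\varepsilon$$

*iterations of (3.1), and let $\hat x$ be the iterate with the least observed value $F_0$. Then $f(\hat x)-f^*\le\varepsilon$ with probability at least $1-1/n$.*

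*Proof.* We first estimate one step, then an excursion out of the ellipsoid, and finally compare volumes.

*One step.* Suppose that $\mu\le2$, and put

$$\Delta=(\|y^+\|^2-\|y\|^2)\,1_{h^Th\le20n}.$$

The excluded event has probability at most $2^{n/2}e^{-5n}\le e^{-4n}$. Define $t$ as before, with $t=0$ if $y=0$. When $h^Th\le20n$,

$$\|M\|\le21\eta(n/R)^2\le\tfrac12,\qquad\|My\|\le C\eta\sqrt n\,(1+|t|),\qquad|y^TMh|\le C\eta n|t|.$$

The last bound holds because $h$ is an eigenvector of $M$. For $z=y+\eta\chi h$, equation (3.2) gives

$$\big|\,\|y^+\|^2-\|z\|^2-2z^TMz\,\big|\le4\|Mz\|^2.$$

Expanding, we find on the same event that

$$\big|\Delta-2\eta\chi\,h^TW-2\delta\|y\|^2\big|\le C\eta^2n(1+t^2).\tag{4.1}$$

On this event $|h^TW|\le CR(1+t^2)$ and $t^2\le20n\le R$. Hence

$$|\Delta|\le C\eta R^2,\qquad\mathbb E\Delta^2\le C\eta^2R^2,\tag{4.2}$$

with constants independent of $c_1$.

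Now assume (3.4). Since $\mathbb E(h^TW)^2\le CR^2$, Lemma 3.1 and (4.1) give

$$\mathbb E\Delta\le\eta\big(-2c_0+\tfrac12c_0+Cc_1+CRe^{-2n}\big)\le-c_0\eta$$

for small $c_1$ and large $n$. Put $\theta=c_2/(\eta R^2)$. By (4.2), an absolute constant $c_2$, independent of $c_1$, can be chosen so that $\theta|\Delta|\le1$ and $\theta\,\mathbb E\Delta^2\le c_0\eta$. Thus, under (3.4),

$$\mathbb Ee^{\theta\Delta}\le1+\theta\,\mathbb E\Delta+\theta^2\,\mathbb E\Delta^2\le1.\tag{4.3}$$

Reduce $c_1$ if necessary so that $\theta\gamma R^2=c_2\gamma n/c_1\ge4n$. This fixes $c_1$. For large $n$ we then have $K\le e^{2n}$ and, by (4.2), $|\Delta|\le\gamma R^2$.

*Excursions.* Let $\mathcal E$ be the event that $f(x_k)>\varepsilon^2$ for all $k<K$. Let $\mathcal B$ be the ball of radius $\gamma\varepsilon^2$ about $x^*$, and fix $x^\circ\in\mathcal B$. Then $f(x^\circ)\le\gamma\varepsilon^2$ by convexity, and $\|y_0\|\le2$.

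Suppose that $\mathcal E$ occurs, that $h^Th\le20n$ at every iteration, and that $\|y_K\|>2R$. Let $k$ be the first index with $\mu_k>1+3\gamma$, and let $j-1$ be the last earlier index with $\mu_{j-1}<1+\gamma$. Then $\mu_j\le1+2\gamma$, condition (3.4) holds at iterations $j,\dots,k-1$, and

$$\Delta_j+\dots+\Delta_{k-1}\ge\gamma R^2.$$

For each fixed $j$, (4.3) shows that the process $\exp(\theta\sum_{i\ge j}\Delta_i)$, stopped when (3.4) first fails, is a nonnegative supermartingale. It reaches $e^{4n}$ with probability at most $e^{-4n}$. Summing over $j$ and allowing for large $h$, we obtain

$$\Pr(\mathcal E,\ \|y_K\|>2R)\le2Ke^{-4n}\le2e^{-2n}.\tag{4.4}$$

*Volumes.* The final ellipsoid has the volume of a ball of radius $2Re^{-\delta K}\le\gamma\varepsilon^2/2$. It therefore always misses at least half of $\mathcal B$. Averaging (4.4) over $x^\circ\in\mathcal B$ gives $\Pr(\mathcal E)\le4e^{-2n}$.

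Finally, with probability at least $1-2/K$, the noise variables of all the values $F_0$ have modulus at most $2\sqrt{\log K}$. If this happens and $\mathcal E$ does not, then

$$f(\hat x)\le\varepsilon^2e^{4\sqrt{\log K}}\le\varepsilon,$$

because $\log K\le C\log(1/\varepsilon)$ and $\varepsilon\le1/n$. The total failure probability is at most $4e^{-2n}+2/K\le1/n$. □

## 5. A lower bound for all methods.

It might be hoped that further interpolation conditions, or a complete model of all past evaluations, would reduce the power of $n$. The following theorem excludes this. The method may know $\sigma$ and $f^*$, may evaluate $f$ anywhere, and may use unlimited arithmetic.

**Theorem 5.1.** *Let $0<\sigma\le1$ and $0<\varepsilon\le n^{-6}$. For every randomized method using at most $c\,\sigma^2n^3\log(1/\varepsilon)$ evaluations, there is a quadratic $f\in\mathcal C_n$ with $f^*=0$ for which $f(\hat x)>\varepsilon$ with probability greater than $1/2$.*

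The proof uses a narrow valley of unknown orientation, as in [17]. Put $m=\lfloor n/2\rfloor$ and $\kappa=1/(400\varepsilon)$, so that $m^6\le7\kappa$. Write $x=(u,v)\in\mathbf R^m\times\mathbf R^m$, ignoring the last variable if $n$ is odd, and let

$$f(u,v)=\|u-Xv\|^2+\kappa^{-1}\|v-w\|^2.\tag{5.1}$$

The entries of $X$ are independent $N(0,1/m)$ variables, and $w$ is an independent uniformly distributed unit vector.

The standard bound for Gaussian matrices gives $\Pr(\|X\|>3)\le e^{-m/2}$. When $\|X\|\le3$, the function $f(4x)/176$ belongs to $\mathcal C_n$, and minimizing it to accuracy $\varepsilon$ yields a vector $\hat v$ with $\|\hat v-w\|^2<1/2$. It suffices to show that such a vector is unlikely to be found from

$$N\le c_3\,\sigma^2m^3\log\kappa\tag{5.2}$$

observations $\log f(u_t,v_t)+\sigma\xi_t$, where $c_3$ is a small absolute constant. We may assume that exactly $N\ge1$ observations are made.

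The method is first run on modified answers that depend on only part of $w$. Put

$$k=\lfloor m/100\rfloor,\qquad\tau=m^2\kappa^{1/12},\qquad r_t=u_t-Xv_t.$$

Let $\mathcal F_t$ be generated by $w$, the random seed of the method, and the first $t$ answers. Define $\alpha_t=\mathbb E[\|r_t\|^{-2}\mid\mathcal F_{t-1}]$ if $v_t\ne0$, and $\alpha_t=0$ otherwise.

A subspace $V_t$, with orthogonal projector $\Pi_t$, is maintained from $V_0=\{0\}$. The vector $v_t$ is adjoined to $V_{t-1}$ if

$$\alpha_t\|v_t-\Pi_{t-1}v_t\|^2>\tau\quad\text{and}\quad\dim V_{t-1}<k.\tag{5.3}$$

Otherwise $V_t=V_{t-1}$. The modified answer is $\log\hat f_t+\sigma\xi_t$, where

$$\hat f_t=\|r_t\|^2+b_t,\qquad b_t=\kappa^{-1}\big(\|v_t-\Pi_tw\|^2+1-\|\Pi_tw\|^2\big).\tag{5.4}$$

The conditional density $\pi_t$ of $X$ given $\mathcal F_t$ is proportional to the prior density times the $t$ Gaussian likelihoods. It involves $w$ only through $b_1,\dots,b_t$. By induction, the modified experiment inspects $w$ only through $\Pi_tw$, and $b_t>0$ almost surely. The next lemma limits the number of directions in which the method can get close to the floor of the valley.

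**Lemma 5.2.** *Let $\nu=4N/(\sigma^2(m-2)^2)$. In the modified experiment,*

$$\mathbb E\log\det\Big(I+\frac4{\sigma^2m^2}\sum_{t=1}^N\alpha_tv_tv_t^T\Big)\le\nu+2\sqrt{m\nu}.$$

*Proof.* Regard $Q_t=\nabla_X\log\pi_t(X)$ as an $m\times m$ matrix, and put $J_t=\mathbb E[Q_t^TQ_t\mid\mathcal F_t]$. Then $J_0=m^2I$. Differentiating the likelihood gives

$$Q_t=Q_{t-1}-\frac{2\xi_t}{\sigma\hat f_t}\,r_tv_t^T.$$

Since $\xi_t$ is independent of $X$ and $\mathcal F_{t-1}$, and $\hat f_t\ge\|r_t\|^2$,

$$\mathbb E[J_t\mid\mathcal F_{t-1}]\preceq J_{t-1}+4\sigma^{-2}\alpha_tv_tv_t^T.\tag{5.5}$$

Hardy's inequality [1] states that, for $m\ge3$, $z_0\in\mathbf R^m$ and $\phi\in H^1(\mathbf R^m)$,

$$\int\frac{\phi(z)^2}{\|z-z_0\|^2}\,dz\le\frac4{(m-2)^2}\int\|\nabla\phi\|^2\,dz.$$

For any vector $e$ with $e^Tv_t=1$, write $X=X_0+ze^T$, where $X_0v_t=0$ and $z=Xv_t$. Apply the inequality to $\sqrt{\pi_{t-1}}$ as a function of $z$, with $z_0=u_t$, and integrate over $X_0$. This gives

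$$\alpha_t\le\frac{e^TJ_{t-1}e}{(m-2)^2}.\tag{5.6}$$

In particular, (5.5) and (5.6) show inductively that $\alpha_t$ and $J_t$ are finite almost surely.

For $a>0$ define

$$K_t=m^2I+4\sigma^{-2}\sum_{s\le t}\alpha_sv_sv_s^T,\qquad\Lambda_t=J_t+aK_t.$$

Taking $e$ proportional to $\Lambda_{t-1}^{-1}v_t$ in (5.6), and using $J_{t-1}\preceq\Lambda_{t-1}$, we find

$$\alpha_t\,v_t^T\Lambda_{t-1}^{-1}v_t\le(m-2)^{-2}.$$

By (5.5), the concavity of $\log\det$, and the determinant formula for a rank-one correction,

$$\mathbb E[\log\det\Lambda_t\mid\mathcal F_{t-1}]\le\log\det\Lambda_{t-1}+\frac{4(1+a)}{\sigma^2(m-2)^2}.$$

Now $\Lambda_0=(1+a)m^2I$ and $\Lambda_N\succeq aK_N$. Therefore

$$\mathbb E\log\det(K_N/m^2)\le m/a+(1+a)\nu,$$

and the choice $a=\sqrt{m/\nu}$ completes the proof. □

*Proof of Theorem 5.1.* Probabilities refer to the modified experiment until the last step.

*Few directions are revealed.* The determinant in Lemma 5.2 is at least the Gram determinant of those vectors $2\sqrt{\alpha_t}\,v_t/(\sigma m)$ for which (5.3) holds. Each has squared distance at least $\kappa^{1/12}$ from the span of its predecessors. Since (5.2) gives $\nu\le5c_3m\log\kappa$,

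$$\mathbb E\dim V_N\le\frac{12(\nu+2\sqrt{m\nu})}{\log\kappa}\le C\sqrt{c_3}\,m.$$

Hence $\dim V_N<k$ except with probability $C\sqrt{c_3}$.

Extend $V_N$, by a fixed rule, to a subspace of dimension $k+1$ containing $\hat v$, and call its projector $\Pi'$. Given $X$, the seed and the noise variables, $w$ has been inspected only through inner products with adaptively chosen orthonormal vectors. By rotational invariance these are distributed as successive coordinates of a uniform unit vector. Thus $\mathbb E\|\Pi'w\|^2=(k+1)/m$. The event

$$\mathcal A=\{\dim V_N<k,\ \ \|\Pi'w\|^2\le\tfrac12,\ \ \|X\|\le3\}$$

therefore has probability at least $0.95$ for small $c_3$ and large $n$. On $\mathcal A$ the method fails, since $\|\hat v-w\|^2\ge1-\|\Pi'w\|^2\ge1/2$.

*The modification is small.* Write $f_t=f(u_t,v_t)$. From (5.1) and (5.4),

$$f_t-\hat f_t=-2\kappa^{-1}w^T(v_t-\Pi_tv_t).$$

On $\mathcal A$, the two $\mathcal F_{t-1}$-measurable conditions $b_t\ge1/(2\kappa)$ and $\alpha_t\|v_t-\Pi_tv_t\|^2\le\tau$ hold for every $t$. Under these conditions the inequality $\hat f_t^{\,2}\ge b_t\|r_t\|^2$ gives

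$$\mathbb E\big[(f_t/\hat f_t-1)^2\mid\mathcal F_{t-1}\big]\le8\tau/\kappa.$$

Using (5.2) and $m^6\le7\kappa$, we obtain

$$\mathbb E\Big[1_{\mathcal A}\sum_t(f_t/\hat f_t-1)^2\Big]\le8c_3\sigma^2m^5\kappa^{-11/12}\log\kappa\le Cc_3\sigma^2.$$

Put $\theta_t=\sigma^{-1}\log(f_t/\hat f_t)$. Since $|\log(1+z)|\le2|z|$ for $|z|\le1/2$, Markov's inequality shows that

$$\mathcal A'=\mathcal A\cap\Big\{\sum_t\theta_t^2\le4\sqrt{c_3}\Big\}$$

has probability at least $0.95-C\sqrt{c_3}\ge0.9$.

*Return to the true answers.* The event $\mathcal A'$ and the numbers $\theta_t$ are fixed functions of $X$, $w$, the seed and the answers. Moreover, $\theta_t$ is determined before answer $t$ is given. Consider a third experiment which answers with $\log f_t+\sigma\xi_t$ as long as $\sum_{s\le t}\theta_s^2\le4\sqrt{c_3}$, and with $\log\hat f_t+\sigma\xi_t$ afterwards. It gives $\mathcal A'$ the same probability as the true experiment.

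By the chain rule, the relative entropy of the modified experiment with respect to the third is at most $2\sqrt{c_3}$. Pinsker's inequality shows that the true probability of $\mathcal A'$ is at least $0.9-c_3^{1/4}>1/2$. Hence the method fails with probability greater than $1/2$ for some $w$ and some $X$ with $\|X\|\le3$. Since $\log\kappa\ge\frac12\log(1/\varepsilon)$, the theorem follows. □

Theorems 4.1 and 5.1 together give the main result.

**Corollary 5.3.** *The bounds (1.3) hold for $n\ge n_0$, $0<\sigma\le1$ and $\exp(-e^n)\le\varepsilon\le n^{-6}$.*

## 6. Concluding remarks.

The weak quasi-Newton update along random directions tolerates relative errors only up to about $\sqrt{2/n}$. With damping and a prescribed determinant, the same rank-one correction gives a direct search method for all convex functions in $\mathcal C_n$. For a fixed noise level, and in the range of Corollary 5.3, no other method improves its worst-case number of evaluations by more than a factor $\mathcal O(\log n)$.

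Three limitations remain. The factor $\log n$ comes from the truncation at $L$ in Lemma 3.1, and we do not know whether it can be removed. The upper bound does not improve as $\sigma$ decreases, so (1.3) does not determine the complexity when $\sigma$ tends to zero with $n$. Finally, the constants were chosen to simplify the proofs and are far too conservative for computation. No claim is made about practical performance.
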